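# Skew-Fit Learns a Distance: Goal Densities and Cover Times from a Single Starting State

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sets its own goals begins with one known state and must discover the rest. Skew-Fit (Pong et al., 2020) does this by reweighting its replay buffer with a power $\alpha<0$ of its own goal model. Its analysis assumes infinitely many samples and full support, and so leaves discovery out. We ask what the goal model looks like while discovery is under way. For tabular Skew-Fit on a bounded-degree graph, we prove that it encodes a distance: raised to the power $|\alpha|$, the goal density decreases linearly in a deterministic quasi-metric from the starting state, up to an explicit bias from the policy. In maze-like environments with state set $\mathcal S$ and radius $D$, coverage takes $\Theta(|\mathcal S|D^{1+1/|\alpha|})$ episodes, even if the policy changes during training. Exactly one factor of $D$ comes from reusing the goal model as the density estimate. We also find the exact range of parameters in which the distance law holds for every environment, and the limiting entropy gap to the uniform distribution on $\mathbb Z^d$.

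## 1 Introduction

Goal-directed exploration lets an agent widen its experience without a task reward. The agent commands a state it has seen, lands nearby, and sometimes sees something new. Skew-Fit guides this process with a generative model $q$. Each stored state $x$ gets weight $q(x)^\alpha$, and $q$ is refitted to the weighted data. Pong et al. (2020) give conditions under which this converges to the uniform distribution when every state already has positive probability. In their experiments, however, the agent starts in one room of a maze.

What does the model contain before it becomes uniform, and how long does that stage last?

A heuristic calculation suggests an answer. Write $\beta=-\alpha$ and let $N(x)$ count the visits to $x$. The model that supplies the weights was itself trained on weighted data, so it should settle where $q\propto Nq^{-\beta}$, that is, at $q\propto N^{1/(1+\beta)}$. If counts grow at a rate proportional to $q$, then $q(x)^\beta$ is proportional to the time since $x$ was discovered. If discovery advances at constant speed, then after $n$ episodes

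$$q_n(x)\ \propto\ \big(t_n-\rho(o,x)\big)_+^{1/|\alpha|}, \tag{1}$$

where $o$ is the starting state, $\rho$ is a distance, and $t_n$ is the radius explored so far.

We make three contributions. First, we prove a finite-sample form of this *cone law*, with constants that do not depend on the size or shape of the environment, and we determine exactly for which parameters it always holds. Second, we find the order of the cover time for Skew-Fit and for every rule that samples goals by a power $\gamma<1$ of the visit count. Third, we derive the limiting goal density and its entropy on lattices. To our knowledge, no matching upper and lower bounds on the exploration rate of Skew-Fit were known.

## 2 Problem Formulation

Following Pong et al., we separate reaching goals from setting them, and we record one terminal state per episode.

### 2.1 Reaching Goals: A Local Kernel

Let $\mathcal S$ be a finite or countable connected undirected graph with at least two states. Write $x\sim y$ if $\operatorname{dist}(x,y)\le1$, so that $x\sim x$. When commanded to reach $x$, the policy ends at $y$ with probability $K(x,y)$. We assume that for some $\varepsilon>0$,

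$$K(x,y)\ge\varepsilon\ \text{ if }x\sim y,\qquad K(x,y)=0\ \text{ otherwise.} \tag{2}$$

Each state therefore has at most $1/\varepsilon$ neighbours, itself included. This is a discrete, bounded-noise version of the policy in the four-room experiment of Pong et al.

Put $|x|=\operatorname{dist}(o,x)$, $V(r)=\#\{x:|x|\le r\}$ and $D=\sup_x|x|$.

### 2.2 Setting Goals: Sampling from the Buffer

The buffer starts with $S_1=o$. At stage $n$, a goal $G_n$ is drawn from the visited states and $S_{n+1}\sim K(G_n,\cdot)$ is stored. Let $N_n(x)=\#\{j\le n:S_j=x\}$. The *cover time* $n_{\rm cov}$ is the first $n$ at which every state has been visited.

For $\gamma<1$, the *count rule with exponent $\gamma$* draws $G_n$ from

$$\bar q_n(x)=\frac{f(N_n(x))}{Z_n},\qquad f(k)=k^\gamma\ (k\ge1),\quad f(0)=0,$$

where $Z_n$ normalizes. We write $\kappa=1/(1-\gamma)$, so that $\kappa\gamma=\kappa-1$.

Positive constants $c,C,C_0,C_1$ depend only on $\varepsilon$ and on the parameters of the goal rule. The values of $c$ and $C$ may change from line to line.

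## 3 The Cone Law: Learning a Distance from the Starting State

We first state the recursion. We then compare it with a count rule, construct the distance, and state the main theorem.

### 3.1 Tabular Skew-Fit Algorithm

We follow the replay-buffer version of Skew-Fit (Pong et al., 2020, Algorithm 2). Its skewed distribution is $p_{\rm skewed}\propto N_{n+1}q_n^\alpha$. That implementation only fine-tunes the model at each iteration. We model this by setting $q_{n+1}\propto q_n^{1-\lambda}p_{\rm skewed}^\lambda$, with a step size $\lambda\in(0,1]$. The value $\lambda=1$ is exact maximum likelihood. To keep the weights finite, a new state is scored like a state seen once.

**Algorithm 1.** Set $w_1\equiv1$. For $n=1,2,\dots$:

1. Let $q_n$ be proportional to $w_n$ on the visited states, and zero elsewhere.
2. Draw $G_n\sim q_n$ and $S_{n+1}\sim K(G_n,\cdot)$.
3. For each visited $x$, set $w_{n+1}(x)=w_n(x)^{1-\lambda}\big[N_{n+1}(x)\,w_n(x)^\alpha\big]^\lambda$. Unvisited states keep weight $1$.

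We call the algorithm *stable* if

$$\lambda(1+\beta)<2. \tag{3}$$

Pong et al. use $\alpha=-1/2$, $-1$ and $-2.5$. These are stable for all $\lambda$, for $\lambda<1$, and for $\lambda<4/7$, respectively. Whenever we discuss Skew-Fit, we set

$$\gamma=\frac1{1+\beta},\qquad \kappa=1+\frac1\beta.$$

### 3.2 Analysis

The weights depend on the order of all past visits, and an extra visit can lower a later weight. Our first lemma removes this memory at a polynomial cost in probability.

**Lemma 3.1.** *Let $P$ be the law of stable Skew-Fit, and $Q$ the law of the count rule with exponent $1/(1+\beta)$.*

*(i) On every trajectory, $|\log w_n(x)-\gamma\log N_n(x)|\le C/N_n(x)$ for every visited $x$.*

*(ii) Every event $A$ determined by $S_1,\dots,S_n$ satisfies $P(A)\le n^{C_1}Q(A)^{1/2}$.*

*Both statements remain true if the kernel at each stage is an arbitrary function of the history and of an independent random seed.*

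*Proof.* See Appendix A.1. ∎

To construct the distance, run the count rule in continuous time. The counts are $X_s$, and state $x$ is commanded at rate $\kappa f(X_s(x))$. The successive values of $X_s$ have the law of $N_1,N_2,\dots$ under the count rule. Let $T_y$ be the time of the first visit to $y$, and define

$$\rho(x,y)=\mathbb E_x T_y,$$

where the subscript means that the buffer starts with the single entry $x$.

**Lemma 3.2.** *Let $0\le\gamma<1$.*

*(i) $\rho$ satisfies the triangle inequality, and $\operatorname{dist}/(8e\kappa)\le\rho\le\operatorname{dist}/\varepsilon$.*

*(ii) For $\theta\in(0,1]$ and $L>0$,*

$$\mathbb P_x\Big(|T_y-\rho(x,y)|>\theta T_y+\frac{L}{\varepsilon\theta}\Big)\le2e^{-L}.$$

*Proof.* See Appendix A.2. ∎

Thus $\rho$ is a quasi-metric, a distance that need not be symmetric. We abbreviate $\rho(x)=\rho(o,x)$.

The policy may also favour some states. This bias is described by the solution of

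$$h(y)=\sum_xK(x,y)\,h(x)^\gamma. \tag{4}$$

In the variable $\log h$, the right side is a $\gamma$-contraction on bounded functions. The column sums of $K$ lie in $[\varepsilon,1/\varepsilon]$. Hence there is a unique solution with $\log h$ bounded, and $\varepsilon^\kappa\le h\le\varepsilon^{-\kappa}$.

If $K$ is doubly stochastic, then $h\equiv1$. On a finite space, double stochasticity is equivalent to the assumption of Pong et al. that the policy does not reduce entropy, when that is required of every goal distribution.

Finally, define the continuous function

$$M(t)=\sum_xh(x)\big(t-\rho(x)\big)_+^\kappa,$$

which is strictly increasing for $t\ge0$.

**Theorem 3.3 (Cone law).** *Consider stable Skew-Fit, or a count rule with $0\le\gamma<1$. Given $n\ge1$ and $\delta\in(0,1/2]$, define*

$$t=M^{-1}(n),\qquad \ell=\log\frac{nV(t^2)}\delta,\qquad \Delta=C\sqrt{t\ell}.$$

*If $t\ge C_0\ell$, then with probability at least $1-\delta$, simultaneously for all $x$,*

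$$h(x)\big(t-\rho(x)-\Delta\big)_+^\kappa\ \le\ N_n(x)\ \le\ h(x)\big(t-\rho(x)+\Delta\big)_+^\kappa. \tag{5}$$

*For Skew-Fit, $w_n(x)^{1+\beta}$ satisfies the same bounds at every visited $x$.*

*Proof.* See Appendix A.3. ∎

On a finite space $\ell\le\log(n|\mathcal S|/\delta)$, and on a lattice $\ell=O(\log(n/\delta))$. When $h\equiv1$, the theorem says that $|w_n(x)^\beta-(t-\rho(x))|\le\Delta$ on the visited states. This is (1), and it lets the distance be read off the model:

$$1-\Big(\frac{q_n(x)}{q_n(o)}\Big)^{|\alpha|}=\frac{\rho(o,x)}t+O\Big(\sqrt{\ell/t}\Big).$$

The update is never told which states are adjacent. It recovers the distance from visit counts alone.

Condition (3) cannot be weakened.

**Proposition 3.4.**

*(i) If $\lambda(1+\beta)>2$, then in every environment, with positive probability, Skew-Fit never visits a state with $|x|>2$.*

*(ii) If $\lambda(1+\beta)=2$, there is a symmetric two-state kernel for which, with positive probability, $q_{2n}$ and $q_{2n+1}$ converge to different point masses.*

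*Proof.* See Appendix A.4. ∎

In summary, the cone law holds in every environment if and only if $\lambda(1+|\alpha|)<2$. With an exact fit and $\alpha<-1$, the expected cover time is infinite as soon as $D\ge3$.

## 4 Covering the State Space While the Policy Is Trained

So far the policy has been fixed. We now let the kernel at each stage depend arbitrarily on the history and on an independent seed, provided that (2) always holds on the same graph. We also allow negative count exponents, for which the monotonicity behind Lemma 3.2 fails. The order of the cover time can still be determined.

**Theorem 4.1.** *Let $\mathcal S$ be finite. Consider stable Skew-Fit, or a count rule with any $\gamma<1$. For $\delta\in(0,1/2]$, put $\ell=\log(|\mathcal S|/\delta)$ and $p=\max(1,1/\kappa)$. If $D\ge C_0\ell^{p+1}$, then with probability at least $1-\delta$,*

$$c\,V(cD)\,D^\kappa\ \le\ n_{\rm cov}\ \le\ C\,|\mathcal S|\,D^\kappa.$$

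*Proof.* See Appendix A.5. ∎

Call a family of environments with a common $\varepsilon$ and $D\to\infty$ *maze-like* if $|\mathcal S|$ is at most polynomial in $D$ and $\liminf V(uD)/|\mathcal S|>0$ for each $u>0$. Finer and finer grids on a fixed arrangement of rooms are an example. For such families the two bounds match, and $n_{\rm cov}=\Theta(|\mathcal S|D^\kappa)$ with probability tending to one.

The theorem isolates the cost of reusing the goal model. Suppose instead that the buffer is reweighted by its own empirical density, raised to the power $\alpha$. This *decoupled* variant is the count rule with $\gamma=1-\beta$, so it has $\kappa=1/\beta$. Skew-Fit has $\kappa=1+1/\beta$. At every stable setting, Skew-Fit is therefore slower by a factor of order $D$. It is also slower than uniform sampling of visited states, which has $\kappa=1$, however negative $\alpha$ is.

## 5 Related Work

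Pong et al. (2020) introduced Skew-Fit and analysed its infinite-sample limit. MEGA (Pitis et al., 2020) selects goals of low density, motivated by a one-step entropy gain. The Skew-Fit baselines of Pitis et al. and Hu et al. (2023) weight by a separate density estimate of the buffer, so the decoupled variant is not ours. Theorem 4.1 shows that the two versions have different exponents. Go-Explore (Ecoffet et al., 2021) uses roughly inverse-square-root count weights. Carlson (2026) proves eventual coverage and chamber-entry bounds for Go-Explore with bounded scores and for a topological variant. Those results do not give a power-law cover time or a goal density.

Other algorithms are designed to have sample-complexity guarantees (Lim & Auer, 2012; Hazan et al., 2019; Tarbouriech et al., 2022). They must also learn to reach goals, which we assume through (2), so their bounds are not comparable with ours.

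Count rules are nonlinear Pólya urns, and the continuous-time embedding is due to Athreya & Karlin (1968). The case $\gamma=1$ corresponds to no skewing and spreads on a logarithmic scale (Bandyopadhyay & Thacker, 2017). The case $\gamma=0$ is a growth model of the type studied by Richardson (1973). Laruelle & Pagès (2019) study the long-run composition of concave urns with a fixed finite set of colours. Bezborodov et al. (2018) prove a shape theorem for the occupied region of monotone, translation- and rotation-invariant birth processes. Theorem 3.3 gives the whole occupation profile with a finite-sample error. It needs no spatial symmetry, and it applies to a recursion that need not be monotone.

Three steps in our proofs adapt known ideas. Lemma 3.2(ii) is an exponential version of the hitting-time argument of Aldous (2016, Lemma 1 and Proposition 3). Lemma 3.1(ii) sums one-step divergences, as in the comparison of measures that goes back to Kakutani (1948). The new point there is that the sum is logarithmic on every trajectory. The iteration in Appendix A.3 resembles homogenization arguments for weakly reinforced urns (Couzinié & Hirsch, 2021).

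## 6 Examples

We report no experiments. Instead, we use the theorems to answer three questions about stable Skew-Fit. **(1)** How fast does the goal entropy grow? **(2)** How long does it take to cover four rooms? **(3)** How uniform are the goals after coverage? The two corollaries assume a fixed kernel and are proved in Appendix A.6.

**How Fast Does the Entropy Grow?** Let $\mathcal V_n$ be the set of visited states, let $\mathcal H$ denote entropy, and put $b(a)=\prod_{j=1}^d(1+a/j)$.

**Corollary 6.1.** *Let $K$ be translation invariant on $\mathbb Z^d$, with $o=0$. There is a convex, positively homogeneous function $\mu$ on $\mathbb R^d$, positive away from $0$, with the following property. Put*

$$v=\operatorname{vol}\{\mu\le1\},\qquad t_n=\big(b(\kappa)\,n/v\big)^{1/(d+1+1/\beta)}.$$

*Almost surely, $|\mathcal V_n|/(vt_n^d)\to1$, the image of $q_n$ under $x\mapsto x/t_n$ converges weakly to the density proportional to $(1-\mu)_+^{1/\beta}$, and*

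$$\log|\mathcal V_n|-\mathcal H(q_n)\ \longrightarrow\ \sum_{j=1}^d\Big[\log\Big(1+\frac1{j\beta}\Big)-\frac1{1+j\beta}\Big].$$

The left side is the KL divergence from $q_n$ to the uniform distribution on the visited states. Its limit is positive, and depends on neither the policy nor $\lambda$. In the plane with $\alpha=-1$ and $\lambda<1$, the entropy is $\frac12\log n+O(1)$ and the gap tends to $\log3-5/6\approx0.27$ nats.

**Covering Four Rooms.** Here $|\mathcal S|=\Theta(D^2)$, and Theorem 4.1 gives the following orders for $n_{\rm cov}$.

| | $\alpha=-1/2$ | $\alpha=-1$ | $\alpha=-2.5$ |
|---|---|---|---|
| Stable Skew-Fit | $D^5$ | $D^4$ | $D^{3.4}$ |
| Decoupled variant | $D^4$ | $D^3$ | $D^{2.4}$ |

Inverse-square-root count weights give $D^{8/3}$.

**Uniformity after Coverage.** Let $\rho_{\max}=\max_x\rho(x)$.

**Corollary 6.2.** *Consider finite environments with a common $\varepsilon$ and $\log|\mathcal S|=o(D)$.*

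*(i) If the family is maze-like, then $n_{\rm cov}/M(\rho_{\max})\to1$ in probability.*

*(ii) If the kernels are doubly stochastic, $s>1$ is fixed, and $n=\lceil M(s\rho_{\max})\rceil$, then*

$$\frac{\max_xq_n(x)}{\min_xq_n(x)}\ \longrightarrow\ \Big(\frac s{s-1}\Big)^{1/\beta}\quad\text{in probability.}$$

For small fixed $\zeta$, the ratio $1+\zeta$ is thus attained at $n$ of order $|\mathcal S|(D/\zeta)^{1+1/\beta}$. The model keeps a preference for the starting region well after every state has been seen.

## 7 Conclusion

While it explores, stable tabular Skew-Fit learns a power of a distance cone. This determines its cover time, its entropy growth and its approach to uniformity, and it shows that reusing the goal model as a density estimate costs one factor of the radius.

The results assume an unbounded buffer, one update per episode and local goal-reaching errors. They do not account for generalization by a neural density model. On the boundary $\lambda(1+\beta)=2$, which includes an exact fit with $\alpha=-1$, we have shown only that the cone law can fail. Our example there uses an inaccurate policy, and the behaviour with accurate policies remains open.

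## References

- Aldous, D. J. (2016). Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. arXiv:1604.06418.
- Athreya, K. B. & Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.*
- Bandyopadhyay, A. & Thacker, D. (2017). Pólya urn schemes with infinitely many colors. *Bernoulli*.
- Bezborodov, V., Di Persio, L., Krüger, T., Lebid, M. & Ożański, T. (2018). Asymptotic shape and the speed of propagation of continuous-time continuous-space birth processes. arXiv:1609.04070.
- Carlson, J. (2026). TopoExplore: Homology as an exploration signal. arXiv:2607.09971.
- Couzinié, Y. & Hirsch, C. (2021). Weakly reinforced Pólya urns on countable networks. arXiv:2010.03347.
- Ecoffet, A., Huizinga, J., Lehman, J., Stanley, K. O. & Clune, J. (2021). First return, then explore. *Nature*.
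- Ethier, S. N. & Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.
- Hazan, E., Kakade, S., Singh, K. & Van Soest, A. (2019). Provably efficient maximum entropy exploration. *ICML*.
- Hu, E. S., Chang, R., Rybkin, O. & Jayaraman, D. (2023). Planning goals for exploration. arXiv:2303.13002.
- Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.*
- Laruelle, S. & Pagès, G. (2019). Nonlinear randomized urn models: a stochastic approximation viewpoint. arXiv:1311.7367.
- Lim, S. H. & Auer, P. (2012). Autonomous exploration for navigating in MDPs. *COLT*.
- Pitis, S., Chan, H., Zhao, S., Stadie, B. & Ba, J. (2020). Maximum entropy gain exploration for long horizon multi-goal reinforcement learning. arXiv:2007.02832.
- Pong, V. H., Dalal, M., Lin, S., Nair, A., Bahl, S. & Levine, S. (2020). Skew-Fit: State-covering self-supervised reinforcement learning. *ICML*. arXiv:1903.03698.
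- Richardson, D. (1973). Random growth in a tessellation. *Proc. Cambridge Philos. Soc.*
- Tarbouriech, J., Darwiche Domingues, O., Ménard, P., Pirotta, M., Valko, M. & Lazaric, A. (2022). Adaptive multi-goal exploration. arXiv:2111.12045.

## A Proofs

We use two elementary estimates.

*Speed.* Start the continuous-time count rule from one entry at $x$, with any $\gamma<1$ and any history-dependent kernels satisfying (2). Since $f(k)\le k$, the process does not explode. Let $\Phi_s=\sum_zX_s(z)e^{\operatorname{dist}(x,z)}$. State $z$ is commanded at rate at most $\kappa X_s(z)$, and each such command adds at most $e^{1+\operatorname{dist}(x,z)}$ to $\Phi_s$. Hence $e^{-e\kappa s}\Phi_s$ is a supermartingale, and

$$\mathbb E\,\Phi_s\le e^{e\kappa s},\qquad \mathbb P_x(T_y\le s)\le e^{e\kappa s-\operatorname{dist}(x,y)}. \tag{6}$$

*Poisson fluctuations.* Let $\Pi$ be a unit-rate Poisson process and $\theta\in(0,1]$. Since $e^v-1\le v+v^2$ for $|v|\le1$, both processes $\exp(\pm\theta(\Pi(u)-u)-\theta^2u)$ are supermartingales. By the maximal inequality, with probability at least $1-2e^{-L}$,

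$$|\Pi(u)-u|\le\theta u+L/\theta\quad\text{for all }u\ge0. \tag{7}$$

### A.1 Proof of Lemma 3.1

Let $m=1-\lambda(1+\beta)$. Then $\lambda=\gamma(1-m)$, and stability means $|m|<1$. For every $x$,

$$\log w_n(x)=m\log w_{n-1}(x)+\lambda\log\max(N_n(x),1).$$

Define $E_n(x)=\log w_n(x)-\gamma\log\max(N_n(x),1)$ and $k_j=N_j(S_j)$. Put $\eta_j=\log\frac{k_j}{k_j-1}$ if $k_j\ge2$, and $\eta_j=0$ otherwise. Then $E_1=0$ and

$$E_n(x)=m\big(E_{n-1}(x)-\gamma\eta_n\mathbf 1\{S_n=x\}\big).$$

For any value of $m$, this gives

$$E_n(x)=-\gamma\sum_{j\le n:\,S_j=x}m^{n-j+1}\eta_j. \tag{8}$$

*(i)* We have $\eta_j\le2/k_j$. If $S_j=x$, then $N_n(x)\le k_j+n-j\le k_j(n-j+1)$. Therefore

$$N_n(x)\,|E_n(x)|\le2\sum_{i\ge1}i|m|^i\le C.$$

*(ii)* Both $q_i$ and $\bar q_i$ are functions of $S_1,\dots,S_i$, and $q_i\propto\bar q_ie^{E_i}$. By (i), $E_i$ is uniformly bounded. With sums over visited states,

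$$\chi_i:=\sum_x\frac{q_i(x)^2}{\bar q_i(x)}-1=\frac{\operatorname{Var}_{\bar q_i}(e^{E_i})}{(\mathbb E_{\bar q_i}e^{E_i})^2}\le\frac C{Z_i}\sum_xN_i(x)^\gamma E_i(x)^2.$$

Bound one factor of $E_i(x)$ by (i) and the other by (8). For $j\le i$ we have $Z_i\ge Z_j$ and $N_i(S_j)^{\gamma-1}\le k_j^{\gamma-1}$, so

$$\chi_i\le C\sum_{j\le i}|m|^{i-j+1}\frac{k_j^{\gamma-2}}{Z_j}.$$

If $S_j$ is the $a$-th state to have been discovered, then $Z_j\ge a$. Each pair $(a,k_j)$ occurs at most once. Since $\gamma<1$, on every trajectory and for every $n\ge2$,

$$\sum_{i<n}\chi_i\le C\sum_{a<n}\frac1a\sum_{k\ge1}k^{\gamma-2}\le C\log n.$$

The kernel factors cancel in the likelihood ratio of the two histories, which is $W=\prod_{i<n}q_i(G_i)/\bar q_i(G_i)$. Successive conditioning shows that $W^2/\prod_{i<n}(1+\chi_i)$ has $Q$-mean one. Hence $\mathbb E_QW^2\le n^{2C_1}$. Cauchy–Schwarz applied to $P(A)=\mathbb E_Q[W\mathbf 1_A]$ gives (ii). The case $n=1$ is trivial. ∎

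### A.2 Proof of Lemma 3.2

When the count vector is $\xi$, coordinate $z$ increases at rate

$$r_z(\xi)=\kappa\sum_xK(x,z)f(\xi(x)).$$

These rates are nondecreasing in $\xi$. Two copies started from ordered vectors can therefore be coupled to stay ordered. Also, $r_z(\xi)\ge\varepsilon$ whenever some neighbour of $z$ has been visited, and $r_z(\xi)=0$ otherwise.

Fix $y$. For finitely supported $\xi\ne0$, let $g(\xi)$ be the mean of $T_y$ when the process starts from $\xi$. The coupling shows that $g$ is nonincreasing. Following a path to $y$, each step takes mean time at most $1/\varepsilon$. So $g$ is finite and $\rho\le\operatorname{dist}/\varepsilon$.

*(i)* At time $T_z$, the count vector dominates a single entry at $z$. The strong Markov property gives $\rho(x,y)\le\rho(x,z)+\rho(z,y)$. For $x\ne y$, take $s=\operatorname{dist}(x,y)/(4e\kappa)$ in (6). Then $\mathbb P_x(T_y\le s)\le e^{-3/4}<1/2$, which gives the lower bound.

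*(ii)* Let $J_z=g(\xi)-g(\xi+\mathbf 1_z)\ge0$. If $r_z(\xi)>0$, the next arrival at $z$ takes mean time at most $1/\varepsilon$, and afterwards the vector dominates $\xi+\mathbf 1_z$. Hence $J_z\le1/\varepsilon$.

If $\xi(y)=0$, conditioning on the first jump gives $\sum_zr_z(\xi)J_z=1$. For $|u|\le\varepsilon$ it follows that

$$\sum_zr_z(\xi)\big(e^{uJ_z}-1\big)\le u+u^2/\varepsilon.$$

Consequently

$$\exp\Big(u\big[g(X_0)-g(X_{s\wedge T_y})\big]-(u+u^2/\varepsilon)(s\wedge T_y)\Big)$$

is a nonnegative supermartingale. By Fatou's lemma,

$$\mathbb E_x\exp\big(u(\rho(x,y)-T_y)-u^2T_y/\varepsilon\big)\le1.$$

Markov's inequality with $u=\pm\varepsilon\theta$ proves (ii). ∎

### A.3 Proof of Theorem 3.3

The idea is that nearby states are discovered at nearly the same time. Their counts can then be compared with a common profile, and any multiplicative error is raised to the power $\gamma$ each time we shrink the neighbourhood. We treat the count rule first.

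**A good event.** Set

$$L=(5+2C_1)\ell,\qquad\theta=\sqrt{L/t},\qquad\tau=\sqrt{tL}=\theta t=L/\theta,\qquad R=16e\kappa t.$$

By taking $C_0$ large, we may assume that $t$ exceeds any given constant and that $\theta$ is below any given constant. In particular $\theta\le1/2$. Note also that $\theta\ge t^{-1/2}$ and $\tau\ge\sqrt t$.

We use the random time-change representation (Ethier & Kurtz, 1986, Chapter 6): with independent unit-rate Poisson processes $\Pi_x$,

$$X_s(x)=\mathbf 1\{x=o\}+\Pi_x(I_s(x)),\qquad I_s(x)=\int_0^sr_x(X_u)\,du.$$

Consider the event on which the following hold.

- (a) $|\Pi_x(u)-u|\le\theta u+\tau$ for all $u\ge0$ and all $|x|\le t^2$.
- (b) $|T_x-\rho(x)|\le\theta T_x+\tau/\varepsilon$ for all $|x|\le t^2$.
- (c) $\Phi_{2t}\le e^R$.

By (6), (7) and Lemma 3.2, its complement has probability at most

$$5V(t^2)e^{-L}\le\delta^2n^{-2C_1}. \tag{9}$$

We show that on this event, for all $y$ and all $s\in[0,2t]$,

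$$h(y)\big(s-\rho(y)-C\tau\big)_+^\kappa\le X_s(y)\le h(y)\big(s-\rho(y)+C\tau\big)_+^\kappa. \tag{10}$$

If $|y|>R$, then $X_{2t}(y)=0$ by (c) and $\rho(y)>2t$ by Lemma 3.2, so (10) holds.

Now fix $y$ with $|y|\le R$. Let $B_j$ be the ball of radius $j$ about $y$. Let $k\le C\log t$ be the least positive integer with $\gamma^k\le t^{-2}$. Every $x\in B_k$ has $|x|\le t^2$ and $\rho(x)\le Ct$. Thus (b) gives first $T_x\le Ct$, and then $|T_x-\rho(x)|\le C\tau$. Moreover $|\rho(x)-\rho(y)|\le k/\varepsilon\le C\tau$. Hence

$$a\le T_x\le b\quad\text{for all }x\in B_k,\qquad\text{where }a=\rho(y)-C\tau,\quad b=\rho(y)+C\tau.$$

Both bounds below use the following consequence of (4) and $\kappa\gamma=\kappa-1$:

$$\kappa\sum_zK(z,x)\big[h(z)u^\kappa\big]^\gamma=h(x)\,\frac{d}{du}u^\kappa\qquad(u>0). \tag{11}$$

**Upper bound.** Choose $a'=a-C\tau$ so that $h(x)(a-a')^\kappa\ge1+\tau$ for every $x$. Consider the statement

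$$X_s(x)\le F\,h(x)(s-a')_+^\kappa\quad\text{for all }x\in B_j,\ s\in[0,2t].$$

Counts in $B_k$ vanish before time $a$ and are at most $e^R$ by (c). So the statement holds for $j=k$ and $F=e^R$.

Suppose it holds for some $j\ge1$ and $F\ge1$. For $x\in B_{j-1}$ and $s\ge a$, identity (11) gives

$$I_s(x)\le F^\gamma h(x)\big[(s-a')^\kappa-(a-a')^\kappa\big].$$

By (a) and the choice of $a'$,

$$X_s(x)\le1+\tau+(1+\theta)I_s(x)\le(1+\theta)F^\gamma h(x)(s-a')^\kappa.$$

The statement therefore holds for $j-1$ with factor $(1+\theta)F^\gamma$. After $k$ steps the factor is at most $(1+\theta)^\kappa e^{R\gamma^k}\le(1+C\theta)^\kappa$. Since $\theta(s-a')_+\le C\tau$, this proves the upper bound in (10).

**Lower bound.** Put $b'=b+2\tau/\varepsilon$. Since $K(x,x)\ge\varepsilon$, every $x\in B_k$ has $I_{b'}(x)\ge2\tau$. Consider the statement

$$X_s(x)\ge F\,h(x)(s-b')_+^\kappa\quad\text{for all }x\in B_j,\ s\in[0,2t].$$

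Counts in $B_k$ are at least $1$ after time $b$. So the statement holds for $j=k$ and $F=(\varepsilon/2t)^\kappa$.

Suppose it holds for some $j\ge1$. For $x\in B_{j-1}$ and $s>b'$, identity (11) gives $I_s(x)\ge2\tau+F^\gamma h(x)(s-b')^\kappa$. By (a),

$$X_s(x)\ge(1-\theta)I_s(x)-\tau\ge(1-\theta)F^\gamma h(x)(s-b')^\kappa.$$

After $k$ steps the factor is at least $(1-\theta)^\kappa(\varepsilon/2t)^{\kappa\gamma^k}\ge(1-C\theta)^\kappa$. Since $\theta(s-b')_+\le2\tau$, this proves the lower bound in (10).

**From time to episodes.** Write $\Delta_0$ for the error $C\tau$ in (10). We may assume $\Delta_0\le t$. Summing (10) over $y$ gives

$$M(s-\Delta_0)\le\sum_yX_s(y)\le M(s+\Delta_0)\qquad(0\le s\le2t).$$

Since $M(t)=n$, the time $\sigma$ at which the buffer reaches size $n$ satisfies $|\sigma-t|\le\Delta_0$. As $N_n=X_\sigma$, we obtain (5) with $\Delta=2\Delta_0$.

**Skew-Fit.** By (9) and Lemma 3.1(ii), the probability that (5) fails for Skew-Fit is at most $\delta$. Lemma 3.1(i) gives $|w_n(x)^{1+\beta}-N_n(x)|\le C$ on visited states. Since $h\ge\varepsilon^\kappa$ and $(u+v)^\kappa\ge u^\kappa+v^\kappa$ for $u,v\ge0$, adding a constant to $\Delta$ absorbs this error. ∎

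### A.4 Proof of Proposition 3.4

Here $m\le-1$. Rewrite (8) as

$$E_n(x)=\gamma|m|\,m^n\psi_n(x),\qquad\psi_n(x)=\sum_{j\le n:\,S_j=x}m^{-j}\eta_j.$$

Fix a neighbour $y\ne o$ of $o$. Call stage $j$ *regular* if $S_j$ is the $j$-th term of $o,y,o,y,\dots$.

*(i)* Let $u=|m|^{-4}\log2$, and take $J\ge4$ with $\sum_{j>J}|m|^{-j}\le u/3$. With probability at least $\varepsilon^J$, the first $J$ stages are regular. In that case $\psi_J(y)\ge u$, $\psi_J(o)\le-u$, and $\psi_J$ vanishes elsewhere. On every continuation and for every $n\ge J$,

$$\psi_n(y)\ge\tfrac23u,\qquad\psi_n(o)\le-\tfrac23u,\qquad|\psi_n(x)|\le\tfrac13u\quad(x\ne o,y).$$

So $E_n(y)$ for even $n$, and $E_n(o)$ for odd $n$, exceeds every $E_n(x)$ with $x\ne o,y$ by at least $c|m|^n$. The constant $c$ does not depend on $J$. Since $w_n=N_n^\gamma e^{E_n}$ on visited states and $Z_n\le n$,

$$q_n(\mathcal S\setminus\{o,y\})\le n\exp(-c|m|^n).$$

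For large $J$, the sum of these bounds over $n\ge J$ is at most $1/2$. With probability at least $\varepsilon^J/2$, only $o$ and $y$ are ever commanded, and so only their neighbours are visited.

*(ii)* Take $\mathcal S=\{o,y\}$ and $K(o,o)=K(y,y)=0.01$. As $m=-1$,

$$A_n:=\psi_n(y)-\psi_n(o)=\sum_{j\le n\text{ regular}}\eta_j-\sum_{j\le n\text{ irregular}}\eta_j.$$

Generate the states from independent uniform variables $\omega_j$, making stage $j$ regular when $\omega_j$ is at most the conditional probability that it is regular. That probability is always at least $0.01$.

Consider the event that $\omega_j\le0.01$ for all $j\le J$, and that for every $n$ at most $n/10$ indices $j\le n$ have $\omega_j>0.95$. By the strong law of large numbers, it has positive probability for all large $J$. On this event we prove by induction that every stage with $\omega_j\le0.95$ is regular.

The first $J$ stages are regular. Suppose the claim holds up to $n\ge J$. Then for $j\le n$, both counts $N_j$ lie in $[0.4j-\frac12,\,0.6j+\frac12]$. Hence $1.5/j\le\eta_j\le3/j$ for $23\le j\le n$. The $i$-th irregular stage has index at least $10i$. For $J\ge23$ it follows that

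$$A_n\ge\sum_{j=23}^n\frac{1.5}j-\sum_{i\le n}\frac{4.5}{10i}\ge\log n-C,$$

with $C$ independent of $J$. Moreover,

$$\log\frac{q_n(y)}{q_n(o)}=(-1)^n\gamma A_n+O(1).$$

For large $J$, the goal is therefore $y$ at even $n$, or $o$ at odd $n$, with probability at least $0.99$. Stage $n+1$ is then regular with probability at least $0.99^2>0.95$, which closes the induction. The last two displays give $q_{2n}(y)\to1$ and $q_{2n+1}(o)\to1$. ∎

### A.5 Proof of Theorem 4.1

We first treat count rules in continuous time.

**Construction.** Give each state $x$ an independent unit-rate Poisson process $\Pi_x$. Label its points independently: each $y\sim x$ is the label with probability $\varepsilon$, and otherwise the point is unlabelled. Command $x$ whenever

$$U_s(x)=\kappa\int_0^sf(X_u(x))\,du$$

reaches a point of $\Pi_x$. A point labelled $y$ produces the outcome $y$. An unlabelled point produces $y\sim x$ with probability proportional to $K(x,y)-\varepsilon$, where $K$ is the current kernel. This realizes the process. The points labelled $y$ form a Poisson process $\Pi_{x,y}$ of rate $\varepsilon$.

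Let $\Lambda_x$ be the least number $\ge1$ such that, for all $z\sim x$, $y\sim z$ and $u\ge0$,

$$\Pi_z(u)\le2u+\Lambda_x,\qquad\Pi_{z,y}(u)\ge\varepsilon u/2-\Lambda_x.$$

By (7), $\mathbb P(\Lambda_x>u)\le Ce^{-u/2}$. The variables $\Lambda_x$ are independent over any set of states at pairwise distance at least $3$. Put $\Lambda_*=\max_x\Lambda_x$. The definition has three consequences.

- (a) $X_s(x)\le C\big(\Lambda_x+\max_{z\sim x}U_s(z)\big)$.
- (b) If $z\sim x$ and $U_s(z)\ge4\Lambda_x/\varepsilon$, then $X_s(y)\ge\varepsilon U_s(z)/4\ge1$ for every $y\sim z$, including $y=z$.
- (c) $U_{T_x}(z)\le4\Lambda_x/\varepsilon$ for $z\sim x$. Otherwise (b) would force an earlier visit to $x$.

**Growth of the counts.** We claim that

$$\max_xX_s(x)\le C(\Lambda_*+s^\kappa)\ \text{ for all }s,\qquad U_{T_x+s}(x)\ge cs^\kappa\ \text{ for }s\ge C\Lambda_x^p. \tag{12}$$

Suppose $\gamma\ge0$. By (a), the function $W_s=\Lambda_*+\max_xU_s(x)$ satisfies $W'\le CW^\gamma$ almost everywhere. Integrating gives the first bound. After $T_x$, the function $U(x)$ grows at rate at least $1$, so it reaches $4\Lambda_x/\varepsilon$ within time $4\Lambda_x/\varepsilon$. From then on, (b) gives $U'(x)\ge cU(x)^\gamma$, so $U(x)^{1/\kappa}$ grows at rate at least $c$. This gives the second bound.

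Suppose $\gamma<0$, and let $z\sim x$. By (b), $U'(z)\le CU(z)^\gamma$ whenever $U(z)\ge4\Lambda_x/\varepsilon$. Together with (c), this gives $U_{T_x+s}(z)\le C(\Lambda_x+s^\kappa)$. By (a),

$$X_{T_x+s}(x)\le C(\Lambda_x+s^\kappa),$$

which implies the first bound. If $s\ge\Lambda_x^{1/\kappa}$, it also shows that $U'(x)\ge cs^{\kappa\gamma}$ throughout $[T_x,T_x+s]$. Since $1+\kappa\gamma=\kappa$, the second bound follows.

Because $p\kappa\ge1$, combining (12) with (b) yields

$$T_y\le T_x+C\Lambda_x^p\ \text{ for }y\sim x,\qquad X_{T_x+s}(x)\ge cs^\kappa\ \text{ for }s\ge C\Lambda_x^p. \tag{13}$$

**Discovery times.** With probability at least $1-\delta/4$, we have $\Lambda_*\le C\ell$. Put $B=(C\ell)^p$ and $Y_x=\min(\Lambda_x^p,B)$. Then $\mathbb EY_x\le C$ and $\mathbb Ee^{Y_x/B}\le e^{2\mathbb EY_x/B}$. So a sum of independent such variables exceeds twice its mean by more than $BL$ with probability at most $e^{-L}$.

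For each $y$, fix a shortest path from $o$ to $y$, and split it into three classes by position modulo $3$. The $Y_x$ within a class are independent. Take $L=\log(12|\mathcal S|/\delta)$ and a union bound over all $y$ and all classes. By (13), with probability at least $1-\delta/2$,

$$\Lambda_*\le C\ell\qquad\text{and}\qquad T_y\le C\big(|y|+\ell^{p+1}\big)\ \text{ for all }y. \tag{14}$$

Let $T_*=\max_yT_y$. By (6), $T_*\ge D/(2e\kappa)$ except with probability $e^{-D/2}\le\delta/2$.

**Conclusion.** We have $n_{\rm cov}=\sum_xX_{T_*}(x)$. By (14), $T_*\le CD$. Since $\ell\le CD^\kappa$, bound (12) gives $n_{\rm cov}\le C|\mathcal S|D^\kappa$.

For small $c$ and large $C_0$, (14) also shows that every $x$ with $|x|\le cD$ has $T_*-T_x\ge D/(4e\kappa)\ge C\Lambda_x^p$. By (13), each such state has count at least $cD^\kappa$ at time $T_*$. This proves the lower bound.

For Skew-Fit, the conclusion is an event determined by the first $n_0=\lceil C|\mathcal S|D^\kappa\rceil$ states. Apply the result for the count rule with failure probability $\delta^2n_0^{-2C_1}$. Since $D<|\mathcal S|$, this changes $\ell$ by at most a constant factor, which a larger $C_0$ absorbs. Lemma 3.1(ii) completes the proof. ∎

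### A.6 Proofs of Corollaries 6.1 and 6.2

**Corollary 6.1.** A translation-invariant kernel is doubly stochastic, so $h\equiv1$. By Lemma 3.2, $\rho(x)$ is subadditive, Lipschitz and comparable to $\|x\|$. Fekete's lemma defines $\mu(x)=\lim_k\rho(kx)/k$ on $\mathbb Z^d$. This function is subadditive, homogeneous and comparable to $\|x\|$, so it extends to $\mathbb R^d$ with the stated properties. For any $\zeta>0$, every large $x$ lies within $\zeta\|x\|$ of a positive integer multiple of one of finitely many lattice vectors. The Lipschitz bounds then give $\rho(x)=\mu(x)+o(\|x\|)$.

Since $\operatorname{vol}\{\mu\le r\}=vr^d$, for $a>0$ we have

$$\int(1-\mu)_+^a=vd\int_0^1r^{d-1}(1-r)^a\,dr=\frac v{b(a)}. \tag{15}$$

Riemann sums give $M(t)/t^{d+\kappa}\to v/b(\kappa)$, and hence $M^{-1}(n)/t_n\to1$.

Apply Theorem 3.3 with $\delta=n^{-2}$. Then $\ell=O(\log n)$ and $\Delta=o(t_n)$. By the Borel–Cantelli lemma, its conclusion almost surely holds for all large $n$. So $\mathcal V_n$ lies between the lattice points of the two sets $\{\mu\le(1\pm o(1))t_n\}$, which gives its size.

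Put $a=1/\beta$ and $u_n=t_n^{-a}w_n\mathbf 1_{\mathcal V_n}$. The theorem also gives

$$\sup_x\big|u_n(x)-(1-\mu(x/t_n))_+^a\big|\to0,$$

which implies the weak convergence. Finally,

$$\mathcal H(q_n)=\log\sum_xu_n(x)-\frac{\sum_xu_n(x)\log u_n(x)}{\sum_xu_n(x)}.$$

The function $u\log u$ is uniformly continuous on bounded intervals, so both sums, divided by $t_n^d$, converge to the corresponding integrals. These are given by (15) and by $a$ times its derivative in $a$. Therefore

$$\mathcal H(q_n)=\log(vt_n^d)-\log b(a)+\sum_{j=1}^d\frac a{a+j}+o(1),$$

which is the stated formula. ∎

**Corollary 6.2.** By Lemma 3.2, $\rho_{\max}=\Theta(D)$. Fix $s>0$, and take $n=\lceil M(s\rho_{\max})\rceil$ and $\delta=1/|\mathcal S|$. The slope of $M$ is at least $c$ on $[1,\infty)$, so $t=s\rho_{\max}+O(1)$. Also $\ell=O(\log|\mathcal S|)$. Theorem 3.3 therefore applies with $\Delta=o(\rho_{\max})$.

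*(i)* With probability tending to one, a state maximizing $\rho$ is still unvisited at stage $n$ if $s<1$, and every state has been visited if $s>1$. For $s\le2$,

$$|M(s\rho_{\max})-M(\rho_{\max})|\le C|s-1|\,|\mathcal S|D^\kappa,\qquad M(\rho_{\max})\ge cV(cD)D^\kappa.$$

In a maze-like family $V(cD)/|\mathcal S|$ stays bounded away from zero. Letting $s$ approach $1$ from both sides proves (i).

*(ii)* Here $h\equiv1$. With probability tending to one, $w_n(x)^\beta=s\rho_{\max}-\rho(x)+o(\rho_{\max})$ uniformly in $x$. The function $\rho$ has minimum $0$ and maximum $\rho_{\max}$, which gives the ratio. ∎
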